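# Which Submodular Energies are Cooperative Cuts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cooperative cut measures a graph cut by a nondecreasing submodular function of its edges. The model was introduced to express energies that are not submodular. We ask whether it expresses the energies that are, and find that the answer depends on symmetry. Every symmetric submodular function of $n$ variables is exactly a cooperative cut with auxiliary nodes. Without auxiliary nodes, it is within a factor $O(\log n)$ of a cooperative cut in which only edges with a common endpoint cooperate, and a factor $\Omega(\sqrt{\log n})$ can be necessary. Graph and hypergraph cuts lose polynomial factors at this task. In contrast, some nonnegative submodular energies are a factor $\Omega(n/\log n)$ away from every cooperative cut, on a graph of any size.

## 1. Introduction

We study energies $E:\{0,1\}^n\to\mathbb R_+$, such as those minimized in probabilistic inference. A standard way to minimize an energy is to write it as the cost of an $(s,t)$-cut. If the cost is a sum of nonnegative edge weights, then the energy must be submodular (Kolmogorov & Zabih, 2004). Not all submodular energies arise in this way, even with additional nodes (Živný et al., 2009).

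Jegelka & Bilmes (2011a;b) replace the sum of weights by a nondecreasing submodular function of the cut edges. The resulting *cooperative cuts* include non-submodular energies of high order, and still admit multiplicative approximation guarantees. Later, they ask under which conditions a cooperative cut energy is submodular (Jegelka & Bilmes, 2017). We ask the converse: *which submodular energies are cooperative cuts?*

If the energy may be shifted by a constant, then all of them are (Jegelka et al., 2011, building on Cunningham, 1983). But a shift destroys multiplicative guarantees, and we will see that a large enough shift turns any energy at all into a cooperative cut. We therefore allow multiplicative error only. In this form the question appears to be new.

Results for related models are discouraging. Graph cuts approximate nonnegative submodular functions only within $\Theta(n^2)$, and symmetric ones only within $\Theta(n)$ (Devanur et al., 2013). For symmetric functions, hypergraph cuts lose $\Omega(n^{1/3}/\log^2 n)$ (Beideman et al., 2022), and square roots of quadratic forms achieve $\sqrt n$ (Balcan et al., 2012). Here, an energy is *symmetric* if exchanging the two labels leaves it unchanged. Examples include the usual smoothness terms in segmentation, matroid connectivity, and the mutual information between the two sides of a partition.

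We show that cooperation reduces the loss for symmetric energies to a logarithm, and that auxiliary nodes remove it entirely. Without symmetry, the loss is nearly linear. We also characterize the cooperative cut energies with auxiliary nodes by a single family of inequalities.

### 1.1. The representation problem

Let $V$ be the set of $n$ variables. We identify a labeling with the set $X\subseteq V$ of variables labeled 1, and write $\bar X=V\setminus X$. A *polymatroid function* is a nondecreasing submodular function that vanishes on $\emptyset$.

A *structure graph* is a directed graph with node set $V\cup H\cup\{s,t\}$. The nodes in $H$ are *auxiliary*. For $X'\subseteq V\cup H$, the cut $\delta(X')$ consists of the edges that leave $X'\cup\{s\}$.

**Definition 1** (Representation). *A structure graph and a polymatroid function $f$ on its edges define the cooperative cut energy*

$$E_f(X)=\min\{f(\delta(X')) : X'\subseteq V\cup H,\ X'\cap V=X\}. \tag{1}$$

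*It represents $E$ within a factor $\alpha$ if $E(X)\le E_f(X)\le\alpha E(X)$ for all $X\subseteq V$.*

Table 1 summarizes our results. Section 2 gives the constructions, and Section 3 the lower bounds.

| model | symmetric submodular | nonnegative submodular |
|---|---|---|
| graph cut on $V$ (Devanur et al., 2013) | $\Theta(n)$ | $\Theta(n^2)$ |
| cooperative cut, $H=\emptyset$ | $\Omega(\sqrt{\log n})$ and $O(\log n)$ | $\Theta(n)$ |
| cooperative cut, polynomial size | $1+\varepsilon$ | $\Omega(n/\log n)$ and $O(n)$ |
| cooperative cut, any size | exact | $\Omega(n/\log n)$ and $O(n)$ |

Table 1. Worst-case representation factors. Here $\varepsilon>0$ is an arbitrary constant.

### 1.2. Preliminaries and notation

A *connectivity function* is a symmetric submodular function $F$ with $F(\emptyset)=0$. It is nonnegative, because $2F(X)=F(X)+F(\bar X)\ge F(\emptyset)+F(V)=0$. Hence it is subadditive. Submodularity for $X$ and $\bar Y$ also gives

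$$F(X\setminus Y)+F(Y\setminus X)\le F(X)+F(Y). \tag{2}$$

Nonnegative constants and unary terms are represented exactly by weights on the edges $(s,t)$, $(s,v)$ and $(v,t)$. Our upper bounds for connectivity functions therefore extend to nonnegative symmetric submodular energies plus nonnegative unary terms.

The *complete structure graph* has no auxiliary nodes and has the edge set

$$P=\{(u,v): u\in V\cup\{s\},\ v\in V\cup\{t\},\ u\ne v\}.$$

We put $p=|P|\le(n+1)^2$. Every edge of $P$ is cut by some $X$, and $(s,t)$ is cut by all $X$. For a vector $y$ we write $y(A)=\sum_{e\in A}y(e)$. For background on submodular functions, see Fujishige (2005).

## 2. Representations

Both constructions for symmetric energies rest on one operation, which splits an energy along a cut. We describe it first.

### 2.1. Splitting a symmetric energy

Let $F$ be a connectivity function on $V$, and let $Y\subseteq V$. Define

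$$F_Y(S)=\tfrac12\big(F(S)+F(Y\setminus S)-F(Y)\big),\qquad S\subseteq Y.$$

This is the standard symmetrization of the restriction of $F$ to $Y$, and it is a connectivity function on $Y$. We also define, on all subsets of $V$,

$$\begin{aligned}
D(X)&=F(X)-F_Y(X\cap Y)-F_{\bar Y}(X\setminus Y),\\
G(X)&=F(X\cap Y)+F(X\setminus Y).
\end{aligned} \tag{3}$$

If $F$ is the cut function of an undirected graph, then $F_Y$ and $F_{\bar Y}$ belong to the two induced subgraphs, and the remainder $D$ belongs to the edges between them. In general, $D$ is symmetric but need not be submodular. The next lemma bounds it nevertheless.

**Lemma 1.** *For all $X\subseteq Z\subseteq V$, we have (i) $0\le D(X)\le F(Y)$, and (ii) $D(X)\le G(Z)$.*

*Proof.* Expanding (3) gives $D(X)=F(X)+F(Y)-\tfrac12\Sigma$, where

$$\Sigma=G(X)+G(\bar X)=F(X\cap Y)+F(X\cup Y)+F(X\setminus Y)+F(Y\setminus X).$$

Submodularity and (2) give $\Sigma\le 2F(X)+2F(Y)$. Subadditivity gives $G\ge F$, and hence $\Sigma\ge 2F(X)$. This proves (i).

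For (ii), let $M(X)=G(X)-F_Y(X\cap Y)-F_{\bar Y}(X\setminus Y)$. Then $D\le M\le G$, because $F\le G$ and $F_Y,F_{\bar Y}\ge0$. By the symmetry of $F$,

$$M(X)=F(Y)-\tfrac12\big[F(X\cup\bar Y)-F(X\cap Y)\big]-\tfrac12\big[F(X\cup Y)-F(X\setminus Y)\big].$$

The first bracket is the marginal cost of adding $\bar Y$ to $X\cap Y$. The second is the marginal cost of adding $Y$ to $X\setminus Y$. Both are nonincreasing in $X$, so $M$ is nondecreasing. Thus $D(X)\le M(X)\le M(Z)\le G(Z)$. □

### 2.2. Representation by local cooperation

Part (ii) of Lemma 1 lets us bound the remainder by a *nondecreasing* function. Put

$$g(S)=\min_{S\subseteq Z\subseteq V}G(Z). \tag{4}$$

The function $G$ is nonnegative and submodular, and $G(\emptyset)=0$. If $Z,Z'$ attain the minimum for $S,S'$, then $Z\cup Z'$ and $Z\cap Z'$ are feasible for $S\cup S'$ and $S\cap S'$. Hence $g$ is a polymatroid function.

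For a *root* $r\in V$, let $X^r$ be the side of the partition $(X,\bar X)$ that does not contain $r$. This set can be read off from the cut edges at $r$. Since $D$ is symmetric, Lemma 1 implies

$$D(X)\le g(X^r)\qquad\text{for all } X \text{ and } r. \tag{5}$$

It remains to choose $Y$ and the root so that this bound is not much larger than $F(X)$.

#### 2.2.1. Choice of the cut and the root

Let $n\ge2$. Call a set *balanced* if its size lies in $[n/3,\,2n/3]$, and *small* if its size is below $n/3$. We take $Y$ to be a balanced set that minimizes $F$.

**Lemma 2.** *For this $Y$, there is a probability distribution $\mu$ on $V$ such that $\sum_{r}\mu(r)\,g(X^r)\le5F(X)$ for all $X\subseteq V$.*

*Proof.* Let $\lambda=F(Y)$. Taking $Z=V$ in (4) shows that $g\le2\lambda$. A balanced $X$ has $F(X)\ge\lambda$, so for it the claim holds with any $\mu$. By symmetry we may therefore assume that $X$ is small. We have

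$$\sum\nolimits_r\mu(r)\,g(X^r)=\mu(\bar X)g(X)+\mu(X)g(\bar X)\le G(X)+2\lambda\,\mu(X). \tag{6}$$

First we bound $G(X)$. The sets $Y\setminus X\subseteq Y\subseteq X\cup Y$ differ in size by at most $|X|<n/3$. Hence at least one of $X\cup Y$ and $Y\setminus X$ is balanced. In the first case,

$$F(X\cap Y)\le F(X)+F(Y)-F(X\cup Y)\le F(X).$$

In the second case, (2) gives

$$F(X\setminus Y)\le F(X)+F(Y)-F(Y\setminus X)\le F(X).$$

So one of the two parts of $X$, say $S$, has $F(S)\le F(X)$. By (2), the other part has $F(X\setminus S)\le F(X)+F(S)\le2F(X)$. Thus $G(X)\le3F(X)$.

Next we choose $\mu$, independently of $X$. Put $\tau=3\lambda/(2n)$, and let $N$ minimize $F(N)-\tau|N|$ among the small sets. The minimum is at most 0, because $\emptyset$ is small. On balanced sets, the same objective is at least $\lambda-\tau\cdot2n/3=0$. Therefore $N$ is a minimizer among all sets of size at most $2n/3$. One such set is $X\cup N$, and so

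$$\tau|X\setminus N|\le F(X\cup N)-F(N)\le F(X).$$

Let $\mu$ be uniform on $V\setminus N$. Since $|V\setminus N|\ge 2n/3$, we get $\lambda\mu(X)\le\tau|X\setminus N|\le F(X)$. Inserting both bounds into (6) proves the lemma. □

#### 2.2.2. Approximation factor

We now recurse on both sides of $Y$, in the spirit of hierarchical decompositions of graphs (Räcke, 2002). Because $D\ge0$, the losses of different levels add and do not multiply.

**Theorem 3.** *For every connectivity function $F$ on $V$, there are polymatroid functions $g_r$ on $V$, one for each $r\in V$, such that for all $X\subseteq V$,*

$$F(X)\le\sum_{r\in V}g_r(X^r)\le5\log_{3/2}(n)\,F(X). \tag{7}$$

*Consequently, $F$ is represented within a factor $5\log_{3/2}n$ without auxiliary nodes. The cost is a sum of terms that each involve only the outgoing edges, or only the incoming edges, of one node.*

*Proof.* We use induction on $n$. For $n=1$ we have $F=0$ and take $g_r=0$. For $n\ge2$, choose $Y$, $g$ and $\mu$ as above. Apply the induction hypothesis to $F_Y$ and $F_{\bar Y}$. For each $r$, this yields a polymatroid function $g'_r$ on the side $Y_r\in\{Y,\bar Y\}$ that contains $r$. Define

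$$g_r(S)=\mu(r)\,g(S)+g'_r(S\cap Y_r).$$

By (5) and the induction hypothesis,

$$\sum\nolimits_r g_r(X^r)\ge D(X)+F_Y(X\cap Y)+F_{\bar Y}(X\setminus Y)=F(X).$$

Both sides of the split have at most $2n/3$ elements. Lemma 2, the induction hypothesis and $D\ge0$ therefore give

$$\sum\nolimits_r g_r(X^r)\le5F(X)+5\log_{3/2}(2n/3)\,\big(F(X)-D(X)\big)\le5\log_{3/2}(n)\,F(X).$$

Finally, define a cost on the complete structure graph by

$$f(A)=\sum_{r\in V}\Big(g_r(\{v\in V:(r,v)\in A\})+g_r(\{v\in V:(v,r)\in A\})\Big).$$

This is a polymatroid function. For $A=\delta(X)$, one of the two terms at $r$ equals $g_r(X^r)$ and the other vanishes. □

### 2.3. Representation with auxiliary nodes

With auxiliary nodes, we can describe the expressive power of cooperative cuts completely. Our auxiliary nodes will only subdivide edges. Suppose an edge $e=(u,v)\in P$ is replaced by a directed path with new interior nodes, and fix $X\subseteq V$.

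- If $e\in\delta(X)$, then every labeling of the interior cuts the path, and any one of its edges can be made the only cut edge.
- If $e\notin\delta(X)$, then giving the interior the label of $u$ cuts no edge of the path.

Since costs are nondecreasing, the minimum in (1) then amounts to choosing one edge on each path that replaces an edge of $\delta(X)$.

#### 2.3.1. Characterization

**Definition 2** (Lattice subadditivity). *An energy $E\ge0$ is lattice subadditive if $E(X)\le\sum_{i=1}^kE(X_i)$ whenever $k\ge1$ and $X$ can be formed from $X_1,\dots,X_k$ by unions and intersections.*

Each $X_i$ is paid for once, however often it occurs in the expression for $X$. The obvious bound for a nonnegative submodular function pays once per occurrence.

**Theorem 4.** *An energy is a cooperative cut energy, with auxiliary nodes allowed, if and only if it is lattice subadditive. In that case, $f$ may be taken to be a weighted label cost.*

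*Proof.* In any structure graph, $\delta(S\cup S')$ and $\delta(S\cap S')$ are contained in $\delta(S)\cup\delta(S')$. Let $X$ be formed from $X_1,\dots,X_k$, and let $X'_i$ attain the minimum in (1) for $X_i$. Evaluating the same expression on the $X'_i$ gives a set $X'$ with $X'\cap V=X$ and $\delta(X')\subseteq\bigcup_i\delta(X'_i)$. Since $f$ is nondecreasing and subadditive, $E_f(X)\le\sum_iE_f(X_i)$.

Conversely, let $E$ be lattice subadditive. For $A\subseteq P$, define

$$\varphi(A)=\min\Big\{\sum\nolimits_{Z\in J}E(Z):\ J\subseteq2^V,\ A\subseteq\bigcup\nolimits_{Z\in J}\delta(Z)\Big\}. \tag{8}$$

This function is nondecreasing and subadditive, and $\varphi(\emptyset)=0$. We claim that

$$\varphi(\delta(X))=E(X). \tag{9}$$

The choice $J=\{X\}$ gives one inequality. For the other, let $J$ cover $\delta(X)$. For each $(u,v)\in\delta(X)$, pick $Z_{uv}\in J$ that cuts $(u,v)$. Then

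$$X=\bigcup_{u\in X\cup\{s\}}\ \bigcap_{v\in\bar X\cup\{t\}}Z_{uv},$$

and so $E(X)\le\sum_{Z\in J}E(Z)$.

We encode (8) as in the reduction from hitting set to label cut (Jha et al., 2002). Replace each $e\in P$ by a path that has one edge with label $Z$ for each $Z$ with $e\in\delta(Z)$. Give label $Z$ the price $E(Z)$, and let $f(A)$ be the total price of the distinct labels in $A$. Choosing one edge on each path of $\delta(X)$ means choosing a cover of $\delta(X)$. Hence $E_f(X)=\varphi(\delta(X))=E(X)$. □

An energy whose values lie in an interval $[c,2c]$ is lattice subadditive. This is why we do not allow shifts by constants.

#### 2.3.2. Symmetric energies

Part (i) of Lemma 1 now shows that symmetric submodular energies satisfy the condition of Theorem 4.

**Theorem 5.** *Let $F$ be a connectivity function. If $X$ is formed from $X_1,\dots,X_k$ by unions, intersections and complements, then*

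$$F(X)\le\sum\nolimits_{i=1}^kF(X_i). \tag{10}$$

*In particular, $F$ is exactly a cooperative cut energy.*

*Proof.* We use induction on $k$, for all ground sets at once. For $k=0$, the set $X$ is $\emptyset$ or $V$, and $F(X)=0$. For $k\ge1$, split $F$ along $Y=X_k$. In the ground set $Y$, the set $X\cap Y$ is a Boolean combination of the sets $X_i\cap Y$ with $i<k$. The analogous statement holds in $\bar Y$. Therefore

$$\begin{aligned}
F(X)&\le F(Y)+F_Y(X\cap Y)+F_{\bar Y}(X\setminus Y)\\
&\le F(X_k)+\sum\nolimits_{i<k}\big(F_Y(X_i\cap Y)+F_{\bar Y}(X_i\setminus Y)\big)\\
&\le F(X_k)+\sum\nolimits_{i<k}F(X_i).
\end{aligned}$$

The first line is $D(X)\le F(Y)$, the second is the induction hypothesis, and the third is $D(X_i)\ge0$. The last claim follows from Theorem 4. □

#### 2.3.3. Graphs of polynomial size

The graph in Theorem 4 is exponentially large, because every label has its own edges. To shrink it, we let labels share edges according to a Reed–Solomon code. We keep the cost submodular by a truncation, adapting a construction of Balcan & Harvey (2018).

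**Lemma 6.** *Let $\varphi$ be as in (8), and let $0<\eta\le1/2$. Let $Q\subseteq P$ be a nonempty set on which the values $\varphi(e)$ are positive and within a factor $\theta$ of each other. For any prime $L\ge2p^3\theta^2/\eta$, there is a cooperative cut energy $E_h$ with at most $|Q|L^2$ auxiliary nodes such that*

$$(1-\eta)\,\varphi(\delta(X)\cap Q)\le E_h(X)\le\varphi(\delta(X)\cap Q)\qquad\text{for all }X.$$

*Proof.* By scaling, assume $1\le\varphi(e)\le\theta$ on $Q$. Put $T=\varphi(Q)\le p\theta$. The graph has, for each $e\in Q$, a bundle of $L$ parallel paths of $L$ edges that replaces $e$. We index these edges by $(e,i,l)\in Q\times\mathbb F_L\times\mathbb F_L$, where $i$ is the path and $l$ the position. Edge $(e,i,l)$ gets the weight $w(e,i,l)=\varphi(e)/L$.

For each nonempty $S\subseteq Q$, let $\chi_S\in\mathbb F_L[z]$ be the polynomial of degree less than $p$ whose coefficients form the indicator vector of $S$. Put

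$$R_S=\{(e,i,\chi_S(i)):e\in S,\ i\in\mathbb F_L\}.$$

Distinct polynomials agree in fewer than $p$ points. Hence $w(R_S\cap R_{S'})\le p^2\theta/L$ for $S\ne S'$.

For a family $J$ of nonempty subsets of $Q$, write $R_J=\bigcup_{S\in J}R_S$ and $c(J)=\sum_{S\in J}\varphi(S)$. For an edge set $A$, define

$$\Phi(A,J)=w(A\cup R_J)+c(J)-\sum\nolimits_{S\in J}w(R_S).$$

The first term is a weighted coverage function of $(A,J)$, and the others are modular. Thus

$$\Phi(A\cup A',J\cup J')+\Phi(A\cap A',J\cap J')\le\Phi(A,J)+\Phi(A',J'). \tag{11}$$

If $c(J)\le4T$, then $|J|\le c(J)\le4p\theta$, and

$$\sum\nolimits_{S\in J}w(R_S)-w(R_J)\le\binom{|J|}{2}\frac{p^2\theta}{L}\le\eta\,c(J).$$

Consequently,

$$\Phi(A,J)\ge w(A\setminus R_J)+(1-\eta)\,c(J)\qquad\text{if }c(J)\le4T. \tag{12}$$

The cost function is

$$h(A)=\min\Big\{T,\ \min_{J:\,c(J)\le2T}\Phi(A,J)\Big\}.$$

It is nondecreasing. By (12) and the choice $J=\emptyset$, it satisfies $h(\emptyset)=0$.

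We check submodularity for two sets $A,A'$. If $h(A)=T$ or $h(A')=T$, it follows from monotonicity and $h\le T$. Otherwise, let $J,J'$ attain the minima. By definition, $h(A\cap A')\le\Phi(A\cap A',J\cap J')$. We also have $h(A\cup A')\le\Phi(A\cup A',J\cup J')$. This holds by definition if $c(J\cup J')\le2T$. If not, then $2T<c(J\cup J')\le4T$, and (12) shows that the right side is at least $T$. Now (11) gives submodularity.

It remains to bound $E_h(X)$. Let $B=\delta(X)\cap Q$; the case $B=\emptyset$ is immediate. The set $R_B$ selects one edge on each path of $B$, so

$$E_h(X)\le h(R_B)\le\Phi(R_B,\{B\})=\varphi(B).$$

Conversely, let $A$ meet all paths of $B$, and let $c(J)\le2T$. Each $e\in B$ that lies in no member of $J$ contributes at least $\varphi(e)$ to $w(A\setminus R_J)$. As $\varphi$ is nondecreasing and subadditive, (12) gives $\Phi(A,J)\ge(1-\eta)\varphi(B)$. Since also $T\ge\varphi(B)$, we obtain $h(A)\ge(1-\eta)\varphi(B)$. □

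To remove the assumption on $\theta$, we group the edges by magnitude and average over the positions of the group boundaries.

**Theorem 7.** *Let $n\ge2$ and $0<\varepsilon\le1$. Every lattice subadditive energy, and hence every connectivity function, is represented within a factor $1+\varepsilon$ on a graph with $(n/\varepsilon)^{O(1/\varepsilon)}$ nodes.*

*Proof.* Put $\eta=\varepsilon/4$, $K=\lceil1/\eta\rceil$, $\sigma=p/\eta$ and $\theta=\sigma^K$. Edges with $\varphi(e)=0$ do not affect any value of $\varphi$, and we discard them. Any other edge has *level* $\lfloor\log_\sigma\varphi(e)\rfloor$. For $a\in\{0,\dots,K-1\}$ and $j\in\mathbb Z$, let the group $Q_{a,j}$ consist of the edges with level in $[a+jK,\,a+(j+1)K)$. Define

$$\psi_a(A)=\sum\nolimits_j\varphi(A\cap Q_{a,j}).$$

By subadditivity, $\psi_a\ge\varphi$.

For an upper bound, let $\ell$ be the highest level in a nonempty set $A$. The values $\varphi(e)$ of the edges of level at most $\ell-2$ sum to at most $p\sigma^{\ell-1}\le\eta\varphi(A)$. For all but one $a$, the levels $\ell-1$ and $\ell$ lie in the same group, and then $\psi_a(A)\le(1+\eta)\varphi(A)$. For the remaining $a$, we have $\psi_a(A)\le(2+\eta)\varphi(A)$. Hence

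$$\varphi\le\frac1K\sum\nolimits_a\psi_a\le(1+2\eta)\,\varphi .$$

Apply Lemma 6 to each nonempty $Q_{a,j}$, with separate edges and auxiliary nodes. Let $f$ be the sum of the resulting costs, divided by $K(1-\eta)$. The energies of the parts add, so (9) gives

$$E\le E_f\le\frac{1+2\eta}{1-\eta}\,E\le(1+\varepsilon)E.$$

There are at most $KpL^2$ auxiliary nodes, and we can choose $L=O(p^3\theta^2/\eta)$. □

### 2.4. Energies without symmetry

For general submodular energies, cooperation among the outgoing edges of each node improves the quadratic factor of graph cuts to a linear one. The costs below are block min-cut functions, which Bao et al. (2026) use for sparsification.

**Lemma 8.** *Every nonnegative submodular energy is represented within a factor $n+1$ without auxiliary nodes.*

*Proof.* For a nonempty set $A\subseteq P$ of edges with common tail $u$, let $f_u(A)=\min\{E(Z):A\subseteq\delta(Z)\}$, and put $f_u(\emptyset)=0$. If $Z,Z'$ are feasible for nonempty sets $A,A'$, then $Z\cap Z'$ is feasible for $A\cup A'$, and $Z\cup Z'$ is feasible for $A\cap A'$. Hence $f_u$ is a polymatroid function.

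Let $f$ be the sum of the $f_u$, each applied to the edges leaving $u$. Then $E_f(X)=\sum_{u\in X\cup\{s\}}E(Z_u)$, where $Z_u$ minimizes $E$ subject to $Z_u\subseteq X$ and $u\in Z_u\cup\{s\}$. Each term is at most $E(X)$. The sets $Z_u$ have union $X$, so the sum is at least $E(X)$. □

## 3. Lower bounds

Theorem 4 provides an obstruction for graphs of any size. Without auxiliary nodes there is a second one, because polymatroid functions are fractionally subadditive. We recall the short argument, which uses the greedy vector of Edmonds (1970).

**Lemma 9.** *Let $f$ be a polymatroid function. If a random set $C$ contains each element of $A$ with probability at least $1/4$, then $\mathbb E[f(C)]\ge f(A)/4$.*

*Proof.* Order $A=\{e_1,e_2,\dots\}$ and let $y(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\})$. Set $y=0$ outside $A$. Then $y\ge0$ and $y(A)=f(A)$. Diminishing marginal costs give $y(C)\le f(C\cap A)\le f(C)$ for every $C$. Now take expectations. □

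We first show that symmetry is essential. The example applies the rank measure of Razborov (1990) to the complement of the identity matrix.

**Theorem 10.** *For every even $n\ge4$, there is a nonnegative submodular energy for which every representation has a factor $\alpha\ge n/(4\log_2n)$. Without auxiliary nodes, $\alpha\ge n/8$.*

*Proof.* Let $q=n/2$ and $V=U\cup W$, where $U=\{u_1,\dots,u_q\}$ and $W=\{w_1,\dots,w_q\}$. Assign to $w_i$ the unit vector $\mathbf e_i\in\mathbb R^q$, and to $u_i$ the vector $\mathbf 1-\mathbf e_i$. Define

$$E(X)=\operatorname{rank}(X)-|X\cap W|.$$

This energy is submodular. It is nonnegative because the $\mathbf e_i$ are independent. We use three kinds of sets.

- The vectors $\mathbf 1-\mathbf e_i$ are independent, so $E(U)=q$.
- The set $Z_i=\{u_i\}\cup(W\setminus\{w_i\})$ has $E(Z_i)=0$, since $\mathbf 1-\mathbf e_i=\sum_{j\ne i}\mathbf e_j$.
- For $S\subseteq\{1,\dots,q\}$, the set $X_S=\{u_i,w_i:i\in S\}$ has $E(X_S)\le1$, since its vectors lie in the span of $\mathbf 1$ and the $\mathbf e_i$ with $i\in S$.

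Give the indices distinct binary names of length $\lceil\log_2q\rceil\le\log_2n$. For each position and each bit value, take the set of indices having that value there. This yields a family $\mathcal S$ of at most $2\log_2n$ sets, and

$$U=\bigcup\nolimits_i\Big(Z_i\cap\bigcap\nolimits_{S\in\mathcal S:\,i\in S}X_S\Big).$$

Suppose $E_f$ represents $E$ within $\alpha$. By Theorem 4,

$$q\le E_f(U)\le\sum\nolimits_iE_f(Z_i)+\sum\nolimits_{S\in\mathcal S}E_f(X_S)\le2\alpha\log_2n .$$

Now suppose there are no auxiliary nodes, and let $A=\delta(U)\setminus\bigcup_i\delta(Z_i)$. Since $f(\delta(Z_i))=0$, we have $f(A)\ge q$. No edge of $A$ joins $u_i$ to $w_i$. Hence, for a uniformly random $S$, each edge of $A$ lies in $\delta(X_S)$ with probability at least $1/4$. Lemma 9 gives $q/4\le\alpha$. □

Next we show that the factor in Theorem 3 cannot be constant. We need a connectivity function that is cheap on a pairwise independent family of cuts, but expensive on some other cut. Reed–Muller codes provide one, by a dimension count like that of Smolensky (1987).

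**Theorem 11.** *For $n=2^{2d+1}$ with $d\ge1$, there is a connectivity function for which every representation without auxiliary nodes has a factor $\alpha\ge\sqrt{\pi d}/4=\Omega(\sqrt{\log n})$.*

*Proof.* Let $V=\mathbb F_2^{2d+1}$. Let $\rho(X)$ be the dimension of the space of restrictions to $X$ of polynomials over $\mathbb F_2$ of degree at most $d$. This is a matroid rank function. It is invariant under affine bijections of $V$, and $\rho(V)=\sum_{i\le d}\binom{2d+1}{i}=4^d$. Define the connectivity function

$$F(X)=\rho(X)+\rho(\bar X)-\rho(V).$$

Let $B$ be the set of points of Hamming weight at most $d$. Evaluating the multilinear monomials of degree at most $d$ on $B$ gives, in a suitable order, a triangular matrix with unit diagonal. Hence $\rho(B)=4^d$. Since $\bar B=B+\mathbf 1$, also $\rho(\bar B)=4^d$. Thus $F(B)=4^d$.

An affine hyperplane has rank $\sum_{i\le d}\binom{2d}{i}=\frac12\big(4^d+\binom{2d}{d}\big)$, and its complement is again a hyperplane. Its value under $F$ is therefore $\binom{2d}{d}\le4^d/\sqrt{\pi d}$.

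Let $X=\{v:\langle a,v\rangle=b\}$ for uniformly random $a\in V$ and $b\in\mathbb F_2$. This set is a hyperplane, $\emptyset$ or $V$. The events $v\in X$ are pairwise independent and have probability $1/2$. So each edge of $\delta(B)$ lies in $\delta(X)$ with probability at least $1/4$. By Lemma 9,

$$\frac{4^d}{4}\le\frac{f(\delta(B))}{4}\le\mathbb E[f(\delta(X))]\le\alpha\,\frac{4^d}{\sqrt{\pi d}}. \qquad\square$$

The construction in Theorem 3 uses minimum balanced cuts and is not efficient. Our last result shows that this is unavoidable if $F$ is given by a value oracle. The proof hides a cheap partition, following Svitkina & Fleischer (2011).

**Theorem 12.** *Fix $c>0$. Suppose that each connectivity function $F$ is assigned a cost $f_F$ on $P$ that represents it within $\alpha$. Suppose also that a deterministic algorithm computes $f_F(A)$, for any given $A$, with at most $n^c$ value queries to $F$. Then $\alpha=\Omega(\sqrt{n/\log n})$.*

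*Proof.* Let $\beta=\sqrt{(c+3)\,n\ln n}$. For a uniformly random $R\subseteq V$, define

$$\begin{aligned}
F^0(X)&=\min\{|X|,\ n-|X|\},\\
F^R(X)&=\min\{F^0(X),\ \beta+|X\triangle R|,\ \beta+n-|X\triangle R|\}.
\end{aligned}$$

Both are connectivity functions. To see this for $F^R$, join one new node to $R$ and another to $\bar R$ by unit edges, and join the two new nodes by an edge of weight $\beta$. Minimizing the undirected cut over the labels of the new nodes gives $F^R$.

For fixed $X$, the two values differ only if $|X\triangle R|$ deviates from $n/2$ by more than $\beta$. By Hoeffding's inequality, this has probability at most $2n^{-2(c+3)}$.

Compute the vector $y$ from the proof of Lemma 9 for $f_{F^0}$ and $A=P$. This takes at most $pn^c$ queries to $F^0$, and $y(P)=f_{F^0}(P)\ge\lfloor n/2\rfloor$. With probability $1-o(1)$, the function $F^R$ gives the same answers to all these queries. In that case $y$ is also the greedy vector of $f_{F^R}$, and

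$$y(\delta(R))\le f_{F^R}(\delta(R))\le\alpha F^R(R)\le\alpha\beta .$$

Each edge of $P$ lies in $\delta(R)$ with probability at least $1/4$. Therefore $y(P)/4\le\mathbb E[y(\delta(R))]\le\alpha\beta+o(1)\,y(P)$, and $\alpha=\Omega(n/\beta)$. □

## 4. Other related work

The closest predecessor of inequality (10) comes from circuit complexity. Razborov (1992) considers nonnegative submodular measures $\nu$ on the Boolean functions of $k$ variables, with value 1 on each literal, and proves that $\nu=O(k)$ everywhere. Potechin (2017) and Robere & Zuiddam (2021) relate this bound to amortized computation. Inequality (10) is a sharp, weighted form of it. Applied to the symmetrization of $\nu$, it gives $\nu(X)+\nu(\bar X)\le2k$. The constant 1 in (10) is what makes our representation exact.

In the other direction from Theorem 3, a polymatroid function becomes a connectivity function if one adds a root. Khanna et al. (2024) use such a reduction to transfer sparsification results from symmetric to monotone functions. Theorem 3 is an approximate converse: sums of rooted polymatroid functions capture all connectivity functions up to a logarithmic factor.

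## 5. Discussion

Cooperative cuts and submodular energies are incomparable families, and the distance from a submodular energy to the nearest cooperative cut can be nearly linear. For symmetric energies, however, edge cooperation is a universal model. The logarithmic representation needs only cooperation at single nodes, the same kind of locality that underlies the flow algorithm of Jegelka & Bilmes (2011b). Our upper bounds concern expressive power. Theorem 12 shows that an oracle for the edge cost can reveal much more than an oracle for the energy it represents.

Three questions remain open. For symmetric energies without auxiliary nodes, the optimal factor lies between $\sqrt{\log n}$ and $\log n$. For general submodular energies with auxiliary nodes, it lies between $n/\log n$ and $n$. Finally, we do not know whether polynomially many auxiliary nodes suffice to represent every connectivity function exactly.
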